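\documentclass[10pt,oneside]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\Hi}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\scal}[2]{\left\langle #1\,\middle|\,#2\right\rangle}
\newcommand{\menge}[2]{\left\{#1~\middle|~#2\right\}}
\newcommand{\pf}{\widetilde f}
\newcommand{\bs}{\overline\sigma}
\newcommand{\bq}{\overline q}
\newcommand{\br}{\overline\rho}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\Id}{Id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
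\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=\normalfont(\roman*)}
\allowdisplaybreaks

\title{\Large\textbf{Norm convergence of the whole Benamou--Brenier sequence\\
along regular flows, with vacuum allowed up to dimension three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Benamou--Brenier algorithm minimizes the integral of a perspective function $\pf$ under a continuity equation, by alternating the proximity operator of $\pf$ with a Poisson equation. Since $\pf$ is linear along rays, the general theory gives only weak convergence of the density and the momentum. We prove norm convergence of the whole sequence of iterates, for the unmodified algorithm in the continuous setting, in two situations. On the torus, in every dimension, all variables converge in $L^2$ if there is a saddle point with Lipschitz velocity and density between two positive constants, and if $f$ is $C^2$ with positive definite Hessian near the optimal velocities. In a bounded convex domain of dimension at most three, we allow vacuum and discontinuous optimal maps. For the quadratic cost, suppose that each endpoint density is locally H\"older and between two positive constants on an arbitrary open set, and zero elsewhere. Then the density and the momentum converge in $L^p$ for every $p<2$, and locally in $L^2$ on an open set that carries all the mass. This extends to a class of smooth costs which, in dimension at most two, includes costs with linear growth.
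\end{abstract}

\section{Introduction}
\label{sec:1}

This paper concerns the convergence of the iteration in which the proximity operator of a perspective function is used to compute optimal transport. Given a convex function $f$ on $\R^d$ with perspective $\pf$ \cite{Roc,Com}, and two probability densities $\mu_0$ and $\mu_1$, the dynamical transport problem is to
\begin{equation}
\label{e:problem}
\text{minimize}\quad\int_0^1\!\!\int_\Omega\pf(m,\rho)\,dx\,dt
\quad\text{subject to}\quad
\partial_t\rho+\operatorname{div}_x m=0,\quad\rho(\cdot,0)=\mu_0,\quad\rho(\cdot,1)=\mu_1,
\end{equation}
with periodic or no-flux boundary conditions. For $f=|\cdot|^2/2$, Benamou and Brenier \cite{BB} solve it with the augmented Lagrangian method ALG2, which is an instance of Douglas--Rachford splitting \cite{LM,PPO}. This method and related ones are also used for mean field games and gradient flows \cite{BCa,BKS,BCKSW}. Its only nonlinear step is a pointwise evaluation of $\prox_{\gamma\pf}$. This operator is computed in \cite{CM18} when $\dom f^*$ is open, in \cite{CM20} when $f$ is radial, and by Brice\~no-Arias and Vivar-Vargas \cite{BV} for every proper lower semicontinuous convex $f$. The algorithm can therefore be run for all these costs, and we ask in which sense its output approaches the solution.

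In the continuous quadratic problem, convergence is studied by Guittet \cite{Gui} for positive densities, and by Hug, Maitre, and Papadakis \cite{HMP} for densities that may vanish. Once a saddle point exists, the iterates converge weakly in $L^2$ \cite{LM,Sva}. This does not exclude that the computed densities oscillate or concentrate forever. In general Hilbert spaces the Douglas--Rachford algorithm need not converge in norm \cite{BuC,BLW}. The usual sufficient conditions are uniform convexity \cite{BC} and symmetry about the solution \cite{BBR}, and \eqref{e:problem} has neither. Bounds on objective values, such as those obtained in \cite{JLLO} for related problems, do not settle the question either. As observed in \cite{Lav} for discretizations, positive homogeneity is an obstacle to passing from values to solutions; see Remark~\ref{r:osc}. We know of no published proof that the densities generated by the unmodified algorithm converge in norm, even for smooth positive data.

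Our aim is to prove norm convergence for every step size and every starting point, without averaging and without discarding any iterate.
\begin{enumerate}
\item On the torus, in every dimension, all variables converge in $L^2$ if there is a saddle point with Lipschitz velocity and density between two positive constants (Theorem~\ref{t:periodic}). The cost must be $C^2$ with positive definite Hessian near the optimal velocities, and is arbitrary elsewhere. This covers the periodic quadratic problem of \cite{BB} for all positive H\"older densities.
\item In a bounded convex domain, suppose that $f$ is $C^2$ with bounded, positive definite Hessian, and that either $d\le2$, or $d=3$ and $f$ is strongly convex. Then $L^2$ convergence holds locally wherever the flow of a saddle point is regular, whatever happens in the rest of the domain (Theorem~\ref{t:vacuum}). If $f$ is $C^3$, partial regularity theory \cite{DPF} then gives convergence of the density and the momentum in $L^p$, $p<2$, for all data that are locally H\"older and between two positive constants on arbitrary open sets, and zero elsewhere (Example~\ref{ex:vacuum}).
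\end{enumerate}

The proof follows the part of the squared error that lies at spatial scales larger than $h$. We show that, in one iteration, this part cannot decrease by more than a constant times the decrease of the total squared error, with a constant independent of $h$. Hence the error cannot escape to small scales without being dissipated. The idea of estimating the flux of energy across scales comes from the work of Constantin, E, and Titi \cite{CET} on the Euler equations, and the commutator that appears is that of DiPerna and Lions \cite{DL}. Here the iterates have no regularity and no pointwise upper bound. In their place we use the nonnegativity of the density and the fact that $\pf$ is a support function.

Section~\ref{sec:2} contains the notation and the estimates. The convergence theorems are proved in Section~\ref{sec:3}, and their hypotheses are verified from the data in Section~\ref{sec:4}.

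\section{Notation and preliminaries}
\label{sec:2}

\subsection{Notation}

The set $\Omega$ is either the flat torus $\T^d$ or a bounded open convex subset of $\R^d$. The ambient space $E$ is $\T^d$ in the first case and $\R^d$ in the second. We set $Q=\Omega\times\left]0,1\right[$ and $\nabla=(\nabla_x,\partial_t)$, and we write $\omega=(\omega^x,\omega^t)$ for the components of a vector in $\R^d\times\R$. The space $\Hi=L^2(Q;\R^{d+1})$ has inner product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$. The inner product in $L^2(\Omega;\R^{d+1})$ of two fields at time $t$ is $\scal{\cdot}{\cdot}_t$. We use the closed subspaces
\begin{equation}
V=\menge{\nabla\varphi}{\varphi\in H^1(Q)}\quad\text{and}\quad W=V^\perp,
\end{equation}
and $\omega_V$ and $\omega_W$ denote the projections of $\omega\in\Hi$ onto them. Our notation from convex analysis is that of \cite{BC}.

\begin{lemma}
\label{l:slice}
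Let $\omega\in W$. For every $t$ outside a null set that depends only on $\omega$,
\begin{equation}
\label{e:slice}
(\forall\varphi\in H^1(Q))\quad\int_\Omega(\omega^t\varphi)(x,t)\,dx=\int_0^t\!\!\int_\Omega\omega\cdot\nabla\varphi .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\varphi$. Testing $\omega$ against the gradient of $\varphi(x,t)\int_t^1g$, with $g$ continuous, gives the identity for almost every $t$. Apply this to a countable dense subset of $H^1(Q)$. Both sides are continuous on $H^1(Q)$ whenever $\omega(\cdot,t)$ is square integrable, and the claim follows.
\end{proof}

\subsection{Perspective functions and the algorithm}

Let $f\in\Gamma_0(\R^d)$. Its perspective $\pf(m,\rho)$ equals $\rho f(m/\rho)$ if $\rho>0$, $(\rec f)(m)$ if $\rho=0$, and $+\infty$ if $\rho<0$. By \cite[Proposition~2.3]{Com},
\begin{equation}
\label{e:support}
\pf(\sigma)=\sup_{q\in C}\sigma\cdot q,\quad\text{where}\quad C=\menge{(u,\tau)\in\R^d\times\R}{\tau+f^*(u)\le0}.
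\end{equation}
Thus $q\in\partial\pf(\sigma)$ if and only if $q\in C$ and $\pf(\sigma)=\sigma\cdot q$.

Let $\mu_0$ and $\mu_1$ be probability densities in $L^2(\Omega)$. The constraint in \eqref{e:problem} means that $\sigma=(m,\rho)$ belongs to
\begin{equation}
\A=\menge{\sigma\in\Hi}{(\forall\varphi\in H^1(Q))\ \ \scal{\sigma}{\nabla\varphi}=\int_\Omega\varphi(\cdot,1)\mu_1-\int_\Omega\varphi(\cdot,0)\mu_0},
\end{equation}
which is a translate of $W$. A \emph{saddle point} is a pair $(\bs,\bq)\in\A\times V$ such that $\bq\in\partial\pf(\bs)$ almost everywhere. In that case $\bs$ solves \eqref{e:problem}.

Given $\gamma>0$ and $z_0\in\Hi$, the Benamou--Brenier algorithm is
\begin{equation}
\label{e:alg}
(\forall k\in\N)\quad
\sigma_k=(m_k,\rho_k)=\prox_{\gamma\pf}\circ\, z_k,\qquad
q_k=\frac{z_k-\sigma_k}{\gamma},\qquad
z_{k+1}=z_k-\sigma_k+P_\A(2\sigma_k-z_k).
\end{equation}
By \cite[Theorem~3.1]{BV}, the first step requires at each point a projection onto $\overline{\dom}\,f^*$ and at most one scalar equation involving proximity operators of multiples of $f^*$. To recover the form used in \cite{BB}, note that $z_{k+1}-\sigma_k=\gamma\nabla\varphi_{k+1}$, where $\varphi_{k+1}$ solves the Poisson problem $\sigma_k+\gamma(\nabla\varphi_{k+1}-q_k)\in\A$. Then $q_{k+1}=P_C(\nabla\varphi_{k+1}+\sigma_k/\gamma)$ and $\sigma_{k+1}=\sigma_k+\gamma(\nabla\varphi_{k+1}-q_{k+1})$.

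All our hypotheses are preserved when $(f,q_k,\bq)$ is replaced by $(\gamma f,\gamma q_k,\gamma\bq)$. We therefore take $\gamma=1$ in the rest of this section and in the proofs. Fix a saddle point and set
\begin{equation}
e_k=z_k-\bs-\bq\quad\text{and}\quad\delta_k=\|e_k\|^2-\|e_{k+1}\|^2.
\end{equation}
When $k$ is fixed, we omit it from $\sigma_k$, $m_k$, $\rho_k$, $q_k$, and $\delta_k$, and we write
\begin{equation}
s=\sigma-\bs,\qquad a=q-\bq,\qquad D=\sigma\cdot a=\pf(\sigma)-\sigma\cdot\bq .
\end{equation}
The last equality holds because $q\in\partial\pf(\sigma)$, which also gives $\rho\ge0$. The next lemma is the usual energy identity of the Douglas--Rachford algorithm.

\begin{lemma}
\label{l:energy}
We have $D\ge0$ and $-\bs\cdot a\ge0$ almost everywhere. Moreover, $e_k=s+a$, $e_{k+1}=s_W+a_V$, and
\begin{equation}
\label{e:energy}
\delta=\|s_V\|^2+\|a_W\|^2+2\int_Q(D-\bs\cdot a).
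\end{equation}
In particular, $\sum_k\delta_k\le\|e_0\|^2$, $\|e_k\|\le\|e_0\|$, and $|s|^2+|a|^2\le|e_k|^2$ almost everywhere.
\end{lemma}

\begin{proof}
The signs follow from \eqref{e:support}, since $-\bs\cdot a=\pf(\bs)-\bs\cdot q$. Next, $z_{k+1}=q+P_\A(\sigma-q)=\bs+s_W+q_V$, so that $e_{k+1}=s_W+a_V$. Expanding $\|s+a\|^2$ and using $s\cdot a=D-\bs\cdot a\ge0$ gives the remaining claims.
\end{proof}

\subsection{Preliminaries on regular tubes}

\begin{definition}
\label{d:tube}
Let $v\colon E\times[0,1]\to\R^d$ be bounded and Lipschitz, and let $(Y_t)_{0\le t\le1}$ be its flow, with $Y_0=\Id$. Let $B=\T^d$ in the periodic case, and let $B$ be an open ball otherwise. The set
\[
O=\menge{(Y_tx_0,t)}{x_0\in B,\ t\in[0,1]}
\]
is a \emph{regular tube} of the saddle point $(\bs,\bq)$ if $O\subset\Omega\times[0,1]$ and the following hold:
\begin{enumerate}
\item $\bs=\br\,(v,1)$ almost everywhere on $O$, where $\br$ lies between two positive constants;
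\item $f$ is $C^2$ with positive definite Hessian on a neighborhood of the closure of $v(O)$.
\end{enumerate}
\end{definition}

In the rest of this section we fix a regular tube, with sections $O_t=Y_t(B)$. The map $(x_0,t)\mapsto(Y_tx_0,t)$ is bi-Lipschitz, and $L\ge1$ denotes a common Lipschitz constant of the maps $Y_t$ and $Y_t^{-1}$. We say that $g$ is \emph{transported} if $g(x,t)=g_0(Y_t^{-1}x)$, where $g_0$ is Lipschitz with compact support in $B$. Then $g$ is Lipschitz and $\nabla g\cdot(v,1)=0$ almost everywhere. For a field $\omega$, we set $\omega^\circ=\omega^x-\omega^tv$. If $\omega\in W$ and $g$ is transported, \eqref{e:slice} becomes
\begin{equation}
\label{e:transported}
\int_\Omega(\omega^tg)(x,t)\,dx=\int_0^t\!\!\int_\Omega\omega^\circ\cdot\nabla_xg .
\end{equation}

Fix a transported function $\zeta$ with values in $[0,1]$, and let $S\subset O$ be its support. In the periodic case we take $\zeta=1$. Let $\kappa_1$ be a smooth even probability density supported in the unit ball, set $\kappa=h^{-d}\kappa_1(\cdot/h)$, and define
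\begin{equation}
U\omega=\zeta\,\kappa*(\zeta\omega),
\end{equation}
where the convolution acts on $x$ only. On each time slice, $U$ is self-adjoint and has norm at most $1$. We always take $0<h\le h_0\le1$, where $h_0$ is small enough for all neighborhoods of size comparable to $h$ used below to stay in the tube.

We write $A_1\lesssim A_2$ if $A_1\le cA_2$ for a positive constant $c$ that is \emph{independent of $k$ and $h$}. It may depend on $f$, the saddle point, the tube, the cutoff functions, and $\|e_0\|$. In particular, $\delta\lesssim\delta^{1/2}$. Constants that may also depend on $h$ are denoted by $c_h$.

After a suitable constant is added to it, every $\varphi\in H^1(Q)$ satisfies
\begin{equation}
\label{e:poincare}
\sup_t\|\varphi(\cdot,t)\|_{L^1(O_t)}\lesssim\|\nabla\varphi\|_{L^1(O)}
\quad\text{and}\quad
\|\varphi\|_{L^2(O)}\lesssim\|\nabla\varphi\|_{L^1(O)}+\|\nabla_x\varphi\|_{L^2(O)}.
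\end{equation}
Indeed, pull $\varphi$ back to $B\times\left]0,1\right[$ and give it mean zero there. The $L^1$ Poincar\'e and trace inequalities give the first bound. The $L^2$ Poincar\'e inequality on each slice then gives the second.

On $O$ we set
\begin{equation}
r=\rho-\br,\qquad j=m-\rho v=s^\circ,\qquad w=a^x,\qquad\Lambda=-a\cdot(v,1).
\end{equation}
Thus $s=r\,(v,1)+(j,0)$. Since $-\bs\cdot a=\br\Lambda$, Lemma~\ref{l:energy} gives $\Lambda\ge0$ and $\int_O(D+\Lambda)\lesssim\delta$.

\begin{lemma}
\label{l:coercive}
Almost everywhere on $O$,
\begin{equation}
\label{e:coercive}
\min\{|w|^2,|w|\}\lesssim\Lambda\quad\text{and}\quad|j|\lesssim\sqrt{\rho D}+D .
\end{equation}
Consequently, $\|j\|_{L^1(O)}+\|a\|_{L^1(O)}\lesssim\delta^{1/2}$. If $f$ has a Lipschitz gradient on $\R^d$, then $|w|^2\lesssim\Lambda$. If $f$ is strongly convex, then $|j|^2\lesssim\rho D$.
\end{lemma}

\begin{proof}
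On $O$ we have $\bq=(u,-f^*(u))$, where $u=\nabla f(v)$. Set $F(\xi)=f(v+\xi)-f(v)-u\cdot\xi$. By compactness and convexity, there is $\varepsilon>0$ such that, uniformly on $O$, $\min\{|\xi|^2,|\xi|\}\lesssim F(\xi)$ for all $\xi$, and $F(\xi)\lesssim|\xi|^2$ for $|\xi|\le\varepsilon$. After decreasing $\varepsilon$, the conjugate
\[
F^*(\xi)=f^*(u+\xi)-f^*(u)-v\cdot\xi
\]
satisfies the same two bounds. The inclusion $q\in C$ means that $\Lambda\ge F^*(w)$, which gives the first inequality.

Using the point $(u+\xi,-f^*(u+\xi))$ in \eqref{e:support}, we obtain $D\ge j\cdot\xi-\rho F^*(\xi)$ for $\xi\in\dom F^*$. Hence $|j|\lesssim D/\lambda+\rho\lambda$ for every $\lambda\in\left]0,\varepsilon\right]$, and optimizing in $\lambda$ gives the second inequality. The $L^1$ bounds follow from the Cauchy--Schwarz inequality and from $|a|\lesssim|w|+\Lambda$. Finally, if $\nabla f$ is Lipschitz, then $|\xi|^2\lesssim F^*(\xi)$ for all $\xi$. If $f$ is strongly convex, then $F^*(\xi)\lesssim|\xi|^2$ for all $\xi$, so every $\lambda>0$ is allowed.
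\end{proof}

Lemma~\ref{l:coercive} says nothing about the density error $r$. We control it through the continuity equation. On $S$, define
\begin{equation}
\varrho=\kappa*(\zeta\rho)\quad\text{and}\quad
R(x,t)=\int\kappa(x-x')\,(\zeta r)(x',t)\,\big(v(x',t)-v(x,t)\big)\,dx',
\end{equation}
so that
\begin{equation}
\label{e:decomp}
\kappa*(\zeta s)=\big(\kappa*(\zeta r)\big)(v,1)+\big(R+\kappa*(\zeta j),0\big).
\end{equation}

\begin{lemma}
\label{l:commutator}
There is a function $\beta\ge0$ on $S$, depending on $k$ and $h$, such that $\int_S\beta^2\lesssim\delta$ and, almost everywhere on $S$,
\begin{equation}
\label{e:commutator}
h^2\varrho\lesssim h^2+\beta^2\quad\text{and}\quad|R|^2\lesssim(1+\varrho)\beta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $(x,t)\in S$, where $t$ is not an exceptional time for $s_W$ in Lemma~\ref{l:slice}, and set $x_0=Y_t^{-1}x$. For a function $g$, write $[g](\tau)$ for $h^{-d}$ times the integral of $g(\cdot,\tau)$ over $Y_\tau(B(x_0,2Lh))$. Define $b\ge0$ and $\beta\ge0$ by
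\[
b^2=\int_0^1\big[D+|s_V|^2\big](\tau)\,d\tau\quad\text{and}\quad
\beta(x,t)^2=b^2+h^2\big[|s_V|^2\big](t).
\]
For fixed $(x',\tau)$, the points $x_0$ such that $x'\in Y_\tau(B(x_0,2Lh))$ form a ball of radius $2Lh$. Fubini's theorem and \eqref{e:energy} therefore give $\int_S\beta^2\lesssim\delta$.

Let $\theta$ be a transported function with values in $[0,1]$ whose initial value is $h^{-1}$-Lipschitz, equals $1$ on $B(x_0,Lh)$, and vanishes outside $B(x_0,2Lh)$. Set $M=h^{-d}\int_Q\theta^2\rho<+\infty$. Suppose that $g$ is transported, $|g|\lesssim\theta$, and $|\nabla_xg|\lesssim\theta/h$. Apply \eqref{e:transported} to $s_W=s-s_V$. By \eqref{e:coercive} and the Cauchy--Schwarz inequality, for every nonexceptional $\tau$,
\begin{equation}
\label{e:localmass}
h^{-d}\left|\int_\Omega(rg)(\cdot,\tau)\right|\lesssim\big[|s_V|^2\big](\tau)^{1/2}+\frac{\sqrt M\,b+b^2+b}{h}.
\end{equation}
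Take $g=\theta^2$ and integrate in $\tau$. Since $\br$ is bounded, we get $M\lesssim1+(\sqrt M\,b+b^2+b)/h$, and hence $M\lesssim1+b^2/h^2$. At $\tau=t$, the right-hand side of \eqref{e:localmass} is therefore $\lesssim\beta/h+\beta^2/h^2$.

We now choose $g$ by prescribing $g(\cdot,t)$ to be either $h^d\kappa(x-\cdot)\zeta(\cdot,t)$ or a component of
\[
h^{d-1}\kappa(x-\cdot)\,\zeta(\cdot,t)\,\big(v(\cdot,t)-v(x,t)\big).
\]
These functions are uniformly bounded, have Lipschitz constant $\lesssim1/h$, and vanish outside $B(x,h)$, where $\theta(\cdot,t)=1$. So they are admissible, and we obtain
\[
|\kappa*(\zeta r)|\lesssim\beta/h+\beta^2/h^2\quad\text{and}\quad|R|\lesssim\beta+\beta^2/h .
\]
The first bound gives the first inequality in \eqref{e:commutator}. If $\beta\le h$, the second gives $|R|\lesssim\beta$. If $\beta>h$, it gives $|R|\lesssim\beta^2/h$, and we multiply this by the bound $|R|\lesssim h(1+\varrho)$, which follows from $|r|\le\rho+\br$.
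\end{proof}

The next estimate is the central one. It is one-sided: large values of the density are absorbed by a term that has the right sign.

\begin{proposition}
\label{p:flux}
Almost everywhere on $S$,
\begin{equation}
\label{e:flux}
(Us)\cdot a\lesssim\beta^2+\kappa*(\zeta D)+\Lambda .
\end{equation}
The integral over $S$ of the right-hand side is $\lesssim\delta$.
\end{proposition}

\begin{proof}
The last assertion follows from Lemmas~\ref{l:energy} and~\ref{l:commutator}. To prove \eqref{e:flux} at $(x,t)$, we consider two cases and omit $t$ from the notation.

Suppose that $|w(x)|\le1$. By \eqref{e:decomp},
\[
(Us)\cdot a=\zeta\Big(\big(R+\kappa*(\zeta j)\big)\cdot w-\varrho\Lambda+\big(\kappa*(\zeta\br)\big)\Lambda\Big).
\]
Here $|w|^2\lesssim\Lambda$, so \eqref{e:coercive} and \eqref{e:commutator} give
\[
\big|R+\kappa*(\zeta j)\big|\,|w|\lesssim\big((1+\varrho)\Lambda\big)^{1/2}\big(\beta^2+\kappa*(\zeta D)\big)^{1/2}+\kappa*(\zeta D).
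\]
By Young's inequality, the left-hand side is at most $(1+\varrho)\Lambda+c\,(\beta^2+\kappa*(\zeta D))$. The terms $\varrho\Lambda$ cancel, and \eqref{e:flux} follows.

Suppose that $|w(x)|>1$. Then $1+|w(x)|\lesssim\Lambda(x)$. Let $|x'-x|\le h$, and use primes for values at $x'$ and unprimed letters for values at $x$. Since $q\in C$, \eqref{e:support} gives $\sigma'\cdot q\le\pf(\sigma')$. Therefore
\begin{align*}
\sigma'\cdot a&\le D'+\sigma'\cdot(\bq'-\bq)\\
&=D'+j'\cdot\big(\nabla f(v')-\nabla f(v)\big)+\rho'\big(f(v')-f(v)-\nabla f(v)\cdot(v'-v)\big)\\
&\lesssim D'+h|j'|+h^2\rho'\lesssim D'+h^2\rho'.
\end{align*}
Moreover, $-\bs'\cdot a=\br'\big(\Lambda-(v'-v)\cdot w\big)\lesssim\Lambda$. Add these two bounds and integrate against $\kappa(x-x')\zeta(x')$. This gives $(Us)\cdot a\lesssim\kappa*(\zeta D)+h^2\varrho+\Lambda$. Finally, $h^2\varrho\lesssim h^2+\beta^2\lesssim\Lambda+\beta^2$.
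\end{proof}

The operator $U$ does not regularize in time. We exclude concentration in time with the following estimate of div--curl type, in which $h$ is fixed.

\begin{lemma}
\label{l:divcurl}
Let $\omega\in W$ and $\varphi\in H^1(Q)$. Then
\begin{equation}
\int_0^1\|U\omega(\cdot,t)\|_{L^\infty}\,dt\le c_h\|\omega^\circ\|_{L^1(O)}
\quad\text{and}\quad
\int_0^1\big|\scal{U\omega}{\nabla\varphi}_t\big|\,dt\le c_h\|\omega^\circ\|_{L^1(O)}\|\nabla\varphi\|_{L^1(O)}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\omega=\omega^t(v,1)+(\omega^\circ,0)$. For $(x,t)\in S$, apply \eqref{e:transported} with $g(\cdot,t)$ equal to a component of $\kappa(x-\cdot)\zeta(\cdot,t)(v(\cdot,t),1)$. This gives
\[
\big\|U\big(\omega^t(v,1)\big)\big\|_{L^\infty(Q)}\le c_h\|\omega^\circ\|_{L^1(O)},
\]
so the first summand of $\omega$ satisfies both estimates. For the second summand, the first estimate is immediate. For the second estimate, normalize $\varphi$ as in \eqref{e:poincare}. The identity $\kappa*(\zeta\nabla_x\varphi)=(\nabla_x\kappa)*(\zeta\varphi)-\kappa*(\varphi\nabla_x\zeta)$ shows that $\|U\nabla_x\varphi\|_{L^\infty(Q)}\le c_h\|\nabla\varphi\|_{L^1(O)}$. We conclude because $U$ is self-adjoint on each slice.
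\end{proof}

\begin{proposition}
\label{p:criterion}
Set
\begin{equation}
\label{e:X}
X_k(t)=\scal{Us_W}{s_V-a_V}_t+\scal{Ua_W}{a_V}_t
\end{equation}
and suppose that $\int_0^1X_k\lesssim\delta_k$. Then there is a constant $c$ such that
\begin{equation}
\label{e:observ}
(\forall n\in\N)\quad\|\zeta e_n\|^2\le c\sum_{k\ge n}\delta_k .
\end{equation}
In particular, $\zeta e_n$, $\zeta(\sigma_n-\bs)$, and $\zeta(q_n-\bq)$ converge to $0$ in $\Hi$.
\end{proposition}

\begin{proof}
Set $\Theta_k(t)=\scal{Ue_k}{e_k}_t$. Since $e_k=s+a$ and $e_{k+1}=s_W+a_V$, expanding gives
\[
\Theta_k(t)-\Theta_{k+1}(t)=2\scal{Us}{a}_t+\scal{Us_V}{s_V}_t+\scal{Ua_W}{a_W}_t+2X_k(t).
\]
By Proposition~\ref{p:flux} and \eqref{e:energy}, there are functions $g_k\ge0$ such that
\begin{equation}
\label{e:balance}
\Theta_k-\Theta_{k+1}\le g_k+2X_k\quad\text{almost everywhere}\quad\text{and}\quad\int_0^1g_k\lesssim\delta_k .
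\end{equation}

We first use \eqref{e:balance} pointwise in $t$, with $h$ fixed. By Lemmas~\ref{l:energy} and~\ref{l:coercive}, the $L^1(O)$ norms of $s_W^\circ=j-s_V^\circ$, $a_W^\circ$, $s_V$, and $a_V=a-a_W$ are all $\lesssim\delta_k^{1/2}$. Lemma~\ref{l:divcurl} then gives
\[
\int_0^1|X_k|\le c_h\delta_k\quad\text{and}\quad\int_0^1\|Ue_{k+1}(\cdot,t)\|_{L^\infty}\,dt\le c_h\delta_k^{1/2}.
\]
By the second bound and the Cauchy--Schwarz inequality,
\[
\int_0^1|\Theta_{k+1}|^{1/2}\le c_h\,\delta_k^{1/4}\,\|e_{k+1}\|_{L^1(Q)}^{1/2}\to0 .
\]
Thus a subsequence of $(\Theta_k)$ tends to $0$ almost everywhere. Summing \eqref{e:balance}, we obtain $\Theta_n\le\sum_{k\ge n}(g_k+2|X_k|)$ almost everywhere. Hence, for each fixed $h$,
\begin{equation}
\label{e:fixedh}
\limsup_{n\to\infty}\int_0^1\Theta_n\le0 .
\end{equation}

We now integrate \eqref{e:balance} in $t$ before summing. The hypothesis gives a constant $c$, independent of $h$, such that
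\[
\int_0^1\Theta_n\le\int_0^1\Theta_N+c\sum_{k=n}^{N-1}\delta_k\qquad(N>n).
\]
Let $N\to\infty$ and use \eqref{e:fixedh}. Then let $h\to0$, so that $\int_0^1\Theta_n\to\|\zeta e_n\|^2$. This proves \eqref{e:observ}, and the last assertion follows from Lemma~\ref{l:energy}.
\end{proof}

\section{Main results}
\label{sec:3}

We begin with the periodic problem without vacuum. Here the algorithm converges in the norm of the Hilbert space in which it is formulated.

\begin{theorem}
\label{t:periodic}
Let $d\ge1$, let $\Omega=\T^d$, and let $f\in\Gamma_0(\R^d)$. Suppose that there is a saddle point $(\bs,\bq)$ such that $\bs=\br\,(v,1)$, where $\br$ lies between two positive constants and $v$ is Lipschitz on $\overline Q$. Suppose also that $f$ is $C^2$ with positive definite Hessian on a neighborhood of $v(\overline Q)$. Then, for every $\gamma>0$ and every $z_0\in\Hi$, the sequences generated by \eqref{e:alg} satisfy
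\begin{equation}
\|\sigma_k-\bs\|\to0,\qquad\|q_k-\bq\|\to0,\qquad\|z_k-\bs-\gamma\bq\|\to0 .
\end{equation}
\end{theorem}

\begin{proof}
The set $\overline Q$ is a regular tube, and $\zeta=1$. The operator $U$ is self-adjoint and maps $V$ into $V$, so it maps $W$ into $W$. Hence $\int_0^1X_k=0$, and Proposition~\ref{p:criterion} applies.
\end{proof}

In the presence of vacuum or singularities, we must also show that the error cannot cross the lateral boundary of a tube without being dissipated.

\begin{theorem}
\label{t:vacuum}
Let $\Omega\subset\R^d$ be bounded, open, and convex, and let $f\in C^2(\R^d)$ have a bounded and everywhere positive definite Hessian. Suppose that $d\le2$, or that $d=3$ and $f$ is strongly convex. Let $(\bs,\bq)$ be a saddle point, and let $G$ be the union of its regular tubes. Then, for every $\gamma>0$ and every $z_0\in\Hi$, the following hold for the sequences generated by \eqref{e:alg}:
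\begin{enumerate}
\item\label{t:vi} $\sigma_k\to\bs$ and $q_k\to\bq$ in $L^2(K)$ for every compact set $K\subset G$.
\item\label{t:vii} If $\bs=0$ almost everywhere outside $G$, then $\sigma_k\to\bs$ in $L^p(Q)$ for every $p\in\left[1,2\right[$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:vi}: Every point of a regular tube has a neighborhood in $\Omega\times[0,1]$ on which some admissible cutoff $\zeta$ equals $1$. By compactness, it suffices to fix $O$ and $\zeta$ and to verify the hypothesis of Proposition~\ref{p:criterion}.

\emph{Step 1: Reduction to one term.} Write $a_V=\nabla\psi$ and $a_V-s_V=\nabla\varphi$, where $\psi$ and $\varphi$ are normalized as in \eqref{e:poincare}. Since $\nabla f$ is Lipschitz, Lemma~\ref{l:coercive} gives $\|w\|_{L^2(O)}+\|a\|_{L^1(O)}\lesssim\delta^{1/2}$. Hence \eqref{e:energy} and \eqref{e:poincare} give
\begin{equation}
\label{e:potentials}
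\|\psi\|_{L^2(O)}+\|\varphi\|_{L^2(O)}+\|\nabla_x\varphi\|_{L^2(O)}\lesssim\delta^{1/2}
\quad\text{and}\quad\|\partial_t\varphi\|_{L^2(O)}\lesssim1 .
\end{equation}
We have $U\varphi\in H^1(Q)$ and $U\nabla\varphi=\nabla(U\varphi)-Z\varphi$, where
\[
Z\varphi=\big(\kappa*(\zeta\varphi)\big)\nabla\zeta+\zeta\,\kappa*(\varphi\nabla\zeta)
\quad\text{and}\quad\|Z\varphi\|\lesssim\|\varphi\|_{L^2(O)}.
\]
The same holds for $\psi$. Since $s_W$ and $a_W$ are orthogonal to gradients,
\[
\int_0^1X_k=\scal{s}{Z\varphi}-\scal{s_V}{Z\varphi}-\scal{a_W}{Z\psi}.
\]
The last two terms are $\lesssim\delta$ in absolute value. For the first, \eqref{e:decomp} and the identity $\nabla\zeta\cdot(v,1)=0$ give
\[
\scal{s}{Z\varphi}=\int_S(j\cdot\nabla_x\zeta)\,\kappa*(\zeta\varphi)+\int_S\varphi\,\nabla_x\zeta\cdot\big(\kappa*(\zeta j)+R\big).
\]

Fix a transported function $\zeta_1$ that equals $1$ on $S$. Set $\phi=\zeta_1\varphi$, extended by zero to $\R^d\times\left]0,1\right[$, and set $\phi_\xi(x,t)=\phi(x-\xi,t)$ for $|\xi|\le h$. All these functions are supported in $O$ if $h_0$ is small. By Lemma~\ref{l:commutator},
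\[
\big|\scal{s}{Z\varphi}\big|\lesssim\sup_{|\xi|\le h}\int_O|j|\,|\phi_\xi|+\delta^{1/2}\left(\int_S(1+\varrho)\phi^2\right)^{1/2}.
\]
Now $\int\phi^2\lesssim\delta$ and $\int_S\varrho\phi^2\le\sup_{|\xi|\le h}\int_O\rho\phi_\xi^2$. It therefore remains to prove that, uniformly for $|\xi|\le h$,
\begin{equation}
\label{e:goal}
\int_O\rho\,\phi_\xi^2\lesssim\delta\quad\text{and}\quad\int_O|j|\,|\phi_\xi|\lesssim\delta .
\end{equation}

\emph{Step 2: Integrability of $\phi$.} By \eqref{e:potentials},
\begin{equation}
\label{e:phi}
\int_0^1\|\phi(\cdot,t)\|_{H^1(\R^d)}^2\,dt\lesssim\delta\quad\text{and}\quad\|\phi\|_{H^1(Q)}\lesssim1 .
\end{equation}
In particular, $\phi\in L^4(Q)$ because $d+1\le4$. Differentiating $|\phi|^3$ in time gives
\[
\sup_t\|\phi(\cdot,t)\|_{L^3}^3\lesssim\int_Q\phi^2\big(|\phi|+|\partial_t\phi|\big)\lesssim\|\phi\|_{L^4(Q)}^2 .
\]
For $g\in H^1(\R^d)$ and $d\le3$, we have $\|g\|_{L^4}^4\le\|g\|_{L^3}^2\|g\|_{L^6}^2\lesssim\|g\|_{L^3}^2\|g\|_{H^1}^2$. Integrating this in time gives $\|\phi\|_{L^4(Q)}^4\lesssim\|\phi\|_{L^4(Q)}^{4/3}\,\delta$, and hence
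\begin{equation}
\label{e:L4}
\|\phi\|_{L^4(Q)}^2\lesssim\delta^{3/4}\lesssim\delta^{1/2}.
\end{equation}
If $d\le2$, then $\phi\in L^6(Q)$, and in the same way $\sup_t\|\phi(\cdot,t)\|_{L^4}^4\lesssim\|\phi\|_{L^6(Q)}^3$. The Gagliardo--Nirenberg inequality $\|g\|_{L^6}^6\lesssim\|g\|_{L^4}^4\|g\|_{H^1}^2$ then gives
\begin{equation}
\label{e:L6}
\|\phi\|_{L^6(Q)}\lesssim\delta^{1/3}\qquad(d\le2).
\end{equation}

\emph{Step 3: The first bound in \eqref{e:goal}.} Every $g\in H^{1/2}(\R^d)$ is the trace at time $t$ of a function in $H^1(\R^{d+1})$ with comparable norm. Thus Lemma~\ref{l:slice} gives, for almost every $t$ and all such $g$,
\[
\left|\int_\Omega s_W^t(\cdot,t)\,g\right|\lesssim\|s_W\|\,\|g\|_{H^{1/2}}\lesssim\|g\|_{H^{1/2}}.
\]
For $d\le3$, we have the embeddings $W^{1,3/2}(\R^d)\subset H^{1/2}(\R^d)$ and $H^1(\R^d)\subset L^6(\R^d)$. Hence
\[
\|g^2\|_{H^{1/2}}\lesssim\|g^2\|_{W^{1,3/2}}\lesssim\|g\|_{L^6}\|g\|_{H^1}\lesssim\|g\|_{H^1}^2 .
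\]
Together with \eqref{e:phi}, these inequalities give $|\int_Os_W^t\phi_\xi^2|\lesssim\delta$. Since $\rho=\br+s_W^t+s_V^t$ and $\br$ is bounded on $O$, we conclude from \eqref{e:energy} and \eqref{e:L4} that
\[
\int_O\rho\,\phi_\xi^2\lesssim\delta+\|s_V\|\,\|\phi\|_{L^4(Q)}^2\lesssim\delta .
\]

\emph{Step 4: The second bound in \eqref{e:goal}.} By Step~3, $\int_O\sqrt{\rho D}\,|\phi_\xi|\lesssim\delta$. If $f$ is strongly convex, this suffices by Lemma~\ref{l:coercive}. Otherwise $d\le2$, and by \eqref{e:coercive} it remains to treat $j_1=j\,1_{\{D>\rho\}}$. This function satisfies $\|j_1\|_{L^1(O)}\lesssim\delta$ and $\|j_1\|_{L^2(O)}\lesssim1$, so that $\|j_1\|_{L^{6/5}(O)}\lesssim\delta^{2/3}$. H\"older's inequality and \eqref{e:L6} give $\int_O|j_1|\,|\phi_\xi|\lesssim\delta$. This completes the proof of \ref{t:vi}.

\ref{t:vii}: Since $f$ is convex and $\nabla^2f(0)$ is positive definite, there is $c>0$ such that $f(\xi)\ge f(0)+\nabla f(0)\cdot\xi+c(|\xi|-1)$ for all $\xi$. Set $\widehat q=(\nabla f(0),f(0)-2c)$ and $N(\sigma)=\pf(\sigma)-\sigma\cdot\widehat q$. Then $N$ is lower semicontinuous and $N(\sigma)\ge c|\sigma|$. The constant field $\widehat q$ belongs to $V$, so \eqref{e:energy} gives
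\[
\int_QN(\sigma_k)-\int_QN(\bs)=\int_QD+\scal{s_V}{\bq-\widehat q}\to0 .
\]
Let $K\subset G$ be compact. By \ref{t:vi} and Fatou's lemma, $\liminf_k\int_KN(\sigma_k)\ge\int_KN(\bs)$. Therefore $\limsup_k\int_{Q\setminus K}N(\sigma_k)\le\int_{Q\setminus K}N(\bs)$, and hence
\[
\limsup_{k\to\infty}\|\sigma_k-\bs\|_{L^1(Q)}\le\frac2c\int_{Q\setminus K}N(\bs).
\]
The set $G$ is open in $\Omega\times[0,1]$, and $N(\bs)$ is integrable and vanishes outside $G$. So the right-hand side can be made arbitrarily small. This gives convergence in $L^1(Q)$, and we conclude by interpolation, since $(\sigma_k)$ is bounded in $\Hi$.
\end{proof}

\begin{remark}
\label{r:osc}
These theorems cannot be deduced from the convergence of objective values and constraint violations. Take $\Omega=\R/\mathbb Z$, $f=|\cdot|^2/2$, and $\mu_0=\mu_1=1$, so that $\bs=(0,1)$. For $n\ge1$, the pair
\[
m(x,t)=\frac{\cos(\pi t)\cos(2\pi nx)}{4n},\qquad\rho(x,t)=1+\frac{\sin(\pi t)\sin(2\pi nx)}{2}
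\]
belongs to $\A$ and has action $O(n^{-2})$. Yet $\|\rho-1\|_{L^1(Q)}$ is a positive number independent of $n$.
\end{remark}

\begin{remark}
The proofs do not use the weak convergence results of \cite{Gui,HMP,Sva}, nor the uniqueness of the saddle point. Outside $G$, nothing is assumed in Theorem~\ref{t:vacuum}\ref{t:vi} beyond square integrability. The restriction on the dimension enters only in the proof of \eqref{e:goal}.
\end{remark}

\section{Examples}
\label{sec:4}

We now give conditions on the data under which a suitable saddle point exists. The first example includes the setting of \cite{BB,Gui}.

\begin{example}
\label{ex:periodic}
Let $\Omega=\T^d$, let $f\in C^2(\R^d)$ have an everywhere positive definite Hessian, and let $\mu_0$ lie between two positive constants. Let $\varphi_0\in C^2(\T^d)$ be such that $\nabla\varphi_0$ takes its values in $\nabla f(\R^d)$, and set $v_0=(\nabla f)^{-1}\circ\nabla\varphi_0$. Suppose that $Y_t=\Id+tv_0$ is a diffeomorphism of $\T^d$ for every $t\in[0,1]$, and that $Y_1$ pushes $\mu_0$ forward to $\mu_1$. Define
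\[
\br(Y_tx,t)=\frac{\mu_0(x)}{\det\nabla Y_t(x)},\qquad v(Y_tx,t)=v_0(x),\qquad\varphi(Y_tx,t)=\varphi_0(x)+tf(v_0(x)).
\]
Differentiating the last identity gives $\nabla_x\varphi=\nabla f(v)$ and $\partial_t\varphi=-f^*(\nabla f(v))$. Hence $(\br\,(v,1),\nabla\varphi)$ is a saddle point, and Theorem~\ref{t:periodic} applies.

For $f=|\cdot|^2/2$ and positive H\"older densities $\mu_0$ and $\mu_1$, the optimal map has the form $\Id+\nabla\varphi_0$, where $\varphi_0\in C^2(\T^d)$ and $\Id+\nabla^2\varphi_0$ is positive definite \cite{Cor}. Therefore \emph{the periodic Benamou--Brenier algorithm with quadratic cost converges strongly in $L^2$, in every dimension, for all positive H\"older densities}.
\end{example}

In the next example the supports need not be convex or connected, and the optimal map may be discontinuous. It includes all densities that are constant on the cells of a finite grid.

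\begin{example}
\label{ex:vacuum}
Let $\Omega$, $d$, and $f$ be as in Theorem~\ref{t:vacuum}, and suppose that $f$ is $C^3$. For $i\in\{0,1\}$, let $\Omega_i\subset\Omega$ be open. Suppose that $\mu_i$ vanishes outside $\Omega_i$ and that, on $\Omega_i$, it lies between two positive constants and is locally $\alpha$-H\"older for some $\alpha\in\left]0,1\right[$. Let $\bs$ be the displacement interpolation from $\mu_0$ to $\mu_1$ for the cost $f(y-x)$. Then, for every $\gamma>0$ and every $z_0\in\Hi$,
\begin{equation}
(\forall p\in\left[1,2\right[)\quad\|\sigma_k-\bs\|_{L^p(Q)}\to0 .
\end{equation}
Moreover, $(\sigma_k)$ and $(q_k)$ converge locally in $L^2$ on an open subset of $\Omega\times[0,1]$ outside which $\bs$ vanishes.
\end{example}

\begin{proof}
We use the following case of \cite[Theorem~1.3]{DPF}; see \cite{FK} for the quadratic cost. Consider densities that are locally $\alpha$-H\"older and between two positive constants on bounded open sets. Suppose that the cost is $C^3$ on a neighborhood of the closure of their product, that each of its two partial gradients is injective in the other variable, and that its mixed Hessian is invertible. Then the unique optimal map is a $C^1$ diffeomorphism between open subsets of full measure. The cost $f(y-x)$ has these properties. Let $T\colon\Omega_0'\to\Omega_1'$ be the resulting diffeomorphism, and set $T_t=(1-t)\Id+tT$. By optimality and continuity,
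\begin{equation}
\label{e:monotone}
(\forall x,x'\in\Omega_0')\quad f(Tx-x)+f(Tx'-x')\le f(Tx'-x)+f(Tx-x').
\end{equation}

\emph{The primal solution.} Each $T_t$ is injective. Indeed, suppose that $0<t<1$, $x\ne x'$, and $T_tx=T_tx'$. Then $\xi=Tx-x$ and $\xi'=Tx'-x'$ are distinct, $Tx'-x=t\xi+(1-t)\xi'$, and $Tx-x'=t\xi'+(1-t)\xi$. Since $f$ is strictly convex, this contradicts \eqref{e:monotone}.

Expanding \eqref{e:monotone} as $x'\to x$ shows that the matrix $\nabla T(x)$ is monotone for the inner product defined by $\nabla^2f(Tx-x)$. Its eigenvalues $\lambda$ therefore have nonnegative real parts, so that $|1-t+t\lambda|^2\ge(1-t+t|\lambda|)^2/2\ge|\lambda|^{2t}/2$. Hence
\begin{equation}
\label{e:jacobian}
|\det\nabla T_t|\ge2^{-d/2}|\det\nabla T|^t=2^{-d/2}\left(\frac{\mu_0}{\mu_1\circ T}\right)^{t},
\end{equation}
which is bounded away from zero. Thus $(x,t)\mapsto(T_tx,t)$ is a $C^1$ diffeomorphism from $\Omega_0'\times[0,1]$ onto an open subset $G'$ of $\Omega\times[0,1]$. The displacement interpolation is given by
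\[
\bs(T_tx,t)=\frac{\mu_0(x)}{|\det\nabla T_t(x)|}\,(Tx-x,1)
\]
on $G'$, and it vanishes elsewhere. It is bounded by \eqref{e:jacobian}. A change of variables shows that $\bs\in\A$ and that $\int_Q\pf(\bs)$ equals the optimal cost $J=\int f(Tx-x)\mu_0(x)\,dx$.

\emph{The dual solution.} Kantorovich duality \cite[Chapter~1]{San} provides continuous functions $\varphi_0$ and $\varphi_1$ on $\overline\Omega$ such that $\varphi_1(y)-\varphi_0(x)\le f(y-x)$ and $\int\varphi_1\mu_1-\int\varphi_0\mu_0=J$. Let $\ell$ be the support function of the compact set
\[
C_0=\menge{\big(\nabla f(\xi),-f^*(\nabla f(\xi))\big)}{\xi\in\overline\Omega-\overline\Omega}\subset C .
\]
Then $\ell(\xi,1)=f(\xi)$ for $\xi\in\overline\Omega-\overline\Omega$. Set
\[
\varphi(x,t)=\max_{y\in\overline\Omega}\big(\varphi_1(y)-\ell(y-x,1-t)\big).
\]
Since $\ell$ is sublinear, $\varphi(x',t')-\varphi(x,t)\le\ell(x'-x,t'-t)$. Hence $\varphi$ is Lipschitz, and $\nabla\varphi$ lies almost everywhere in the convex hull of $C_0$, which is contained in $C$. Moreover, $\varphi(\cdot,0)\le\varphi_0$ and $\varphi(\cdot,1)\ge\varphi_1$ on $\overline\Omega$, so that $\scal{\bs}{\nabla\varphi}\ge J=\int_Q\pf(\bs)$. By \eqref{e:support}, $\bs\cdot\nabla\varphi=\pf(\bs)$ almost everywhere, and $(\bs,\nabla\varphi)$ is a saddle point.

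\emph{The tubes.} Let $B$ be an open ball with closure in $\Omega_0'$. On the compact set $\overline B\times[0,1]$, the map $(x,t)\mapsto(T_tx,t)$ is bi-Lipschitz. Thus $v(T_tx,t)=Tx-x$ defines a Lipschitz field on its image, which extends to a bounded Lipschitz field on $\R^d\times[0,1]$. The flow of this extension agrees with $T_t$ on $B$, and the density of $\bs$ is continuous and positive on the closure of the corresponding tube. So this tube is regular. Such tubes cover $G'$, and the result follows from Theorem~\ref{t:vacuum}.
\end{proof}

The last example is a cost for which the first step of \eqref{e:alg} is provided by \cite{BV}, and not by the formulae for open domains or radial functions.

\begin{example}
Let $d\ge2$ and set
\[
f(\xi)=\ln\left(\sum_{i=1}^d\big(e^{\xi_i}+e^{-\xi_i}\big)\right).
\]
This function is not radial. Since $|\xi|_\infty\le f(\xi)\le|\xi|_\infty+\ln(2d)$, the domain of $f^*$ is the closed $\ell^1$ unit ball, and $\pf(m,0)=|m|_\infty$. The iterates may therefore carry momentum where they have no mass. The Hessian of $f$ is the covariance matrix of a probability measure that charges every vertex of that ball, so it is bounded and positive definite. For $d=2$, Example~\ref{ex:vacuum} gives convergence in $L^p$, $p<2$, for all the data considered there. In every dimension, $\nabla f(0)=0$, so Example~\ref{ex:periodic} applies to the periodic data generated by any $\varphi_0$ with sufficiently small $C^2$ norm.
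\end{example}

\section{Conclusions}

Although a perspective function is never strictly convex, the whole sequence generated by the Benamou--Brenier algorithm converges in norm under the hypotheses of Theorems~\ref{t:periodic} and~\ref{t:vacuum}. For the quadratic cost, the convergence holds in $L^2$ for positive periodic H\"older densities in every dimension. In dimension at most three, it holds in $L^p$, $p<2$, for densities that are locally H\"older and between two positive constants on arbitrary open sets. We do not obtain a rate. We also leave open $L^2$ convergence up to the vacuum and the singular set, convergence of the whole sequence with vacuum when $d\ge4$, and the same question for arbitrary square integrable data.

\end{document}
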